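# An Elementary Proof of Approximation by Fully Complex Multilayer Perceptrons

Claude

*Autonomous unpublished manuscript*

**Kim and Adalı (2003) state that a complex multilayer perceptron (MLP) with a continuous discriminating activation function approximates every continuous function on the unit cube. This letter gives a short proof using only calculus and the Weierstrass polynomial approximation theorem. One integral identity produces $|\ell|^{2m}$ from neurons for every affine map $\ell$, and the limit $|1+\ell/(2m)|^{2m}\to e^{\operatorname{Re}\ell}$ does the rest. The proof covers the real and the complex cube, tests the hypothesis on real measures only, and needs none of the product units allowed in the original statement. Changing one step gives the companion $L^1$ theorem for bounded Borel discriminating activations. Another change gives uniform approximation whenever the activation is, on some open set, locally bounded, almost everywhere continuous, and not polyharmonic. This covers the principal branches of $\arctan z$ and $\operatorname{arctanh} z$. The broader claim that entire activations such as $\sin z$ are universal on all compact subsets of $\mathbb C^n$ is known to be false and is not asserted here.**

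## 1 Introduction

The main obstacle to approximation by complex networks is conjugation. A neuron receives $W^Tz+\theta$ but never $\bar z$, so the functions that a network computes need not be closed under conjugation. The main theorem of Kim and Adalı (2003), their theorem 1, says that sums of products of neurons are nevertheless dense when the activation is continuous and discriminating. Their proof applies the Stone-Weierstrass theorem and obtains conjugate functions by conjugating the weights. That step is invalid, since it would apply equally to networks that are holomorphic in $z$.

In this letter, we obtain real-valued functions from the Laplacian instead. If $g$ is continuous on $\mathbb C$ and $\varphi$ is smooth, compactly supported, and of integral 1, then

$$
\lim_{t\downarrow0}\;t^{-2m}\iint g(\zeta+t\lambda u)\,\varphi(\zeta)\,\Delta^m\varphi(\lambda)\,d\zeta\,d\lambda
\;=\;|u|^{2m}\int g\,\Delta^m\varphi . \tag{1.1}
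$$

When $u$ is an affine function of the input, the double integral is a superposition of neurons. The discriminating hypothesis lets us make the constant on the right nonzero. The powers $|u|^{2m}$ then yield real exponentials, and these span a dense subspace. This is the whole argument.

Section 2 fixes the notation. Section 3 compares the proof with earlier ones and states four theorems. The first two are theorems 1 and 2 of Kim and Adalı, strengthened to networks without products. The third is a criterion for universality that can be checked on a small open set. The fourth is a valid form of their theorem 3, which is false for continuous targets and which we prove for holomorphic ones. Section 4 treats their nine activation functions, and section 5 is a summary. The proofs are in the appendix, where the proof of theorem 1 can be read on its own.

## 2 Complex-Valued MLPs

**2.1 Networks and Domains.** Kim and Adalı call their domain the complex unit cube but write it as $[0,1]^n$. We treat both readings together. Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, let $Q$ be $[0,1]$ or $[0,1]+i[0,1]$ accordingly, and put $I_n=Q^n$.

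The Laplacian $\Delta$ on $\mathbb F$ is $d^2/dx^2$ or $\partial_x^2+\partial_y^2$. The symbols $d\zeta$, $d\lambda$, and $dz$ denote Lebesgue measure. An *affine map* is a function $\ell(z)=a^Tz+b$ with $a\in\mathbb F^n$ and $b\in\mathbb F$. A *bump* is a real, smooth, compactly supported function on $\mathbb F$ with integral 1. The space $C(K)$ consists of the continuous complex-valued functions on $K$, with the supremum norm.

**Definition 1.** *Network outputs. A neuron with activation $\sigma:\mathbb C\to\mathbb C$ is a function $z\mapsto\sigma(W^Tz+\theta)$, where $W\in\mathbb C^n$ and $\theta\in\mathbb C$. The complex linear span of the neurons is $\Gamma$. The set of finite sums*

$$
\sum_k\beta_k\prod_{l=1}^{s_k}\sigma(W_{kl}^Tz+\theta_{kl}),\qquad \beta_k\in\mathbb C, \tag{2.1}
$$

*is $\Psi$. Thus $\Gamma\subseteq\Psi$.*

Kim and Adalı print one bias per product, but independent biases are what make $\Psi$ an algebra. Only theorem 4 depends on this distinction.

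**2.2 Fully Complex Activation Functions.** The functions they propose fall into three groups:

- The entire functions $\sin z$ and $\sinh z$.
- The meromorphic functions $\tan z$ and $\tanh z$.
- The functions $\arcsin z$, $\arccos z$, $\operatorname{arcsinh}z$, $\arctan z$, and $\operatorname{arctanh}z$, which have branch cuts.

We use principal branches and assign arbitrary finite values at the points where a function is infinite.

## 3 Approximation by Fully Complex MLP

**3.1 Background.** Two valid routes to the main theorem are known to us.

The first is the duality argument of Cybenko (1989), carried to complex networks by Arena, Fortuna, Re, and Xibilia (1995). If $\Gamma$ is not dense, the Hahn-Banach and Riesz representation theorems supply a nonzero measure that annihilates it. With these two theorems granted, this takes fewer lines than our proof. However, the measure is complex, and its real and imaginary parts need not annihilate $\Gamma$. Kim and Adalı state their hypothesis for signed measures, so duality needs either a formally stronger hypothesis or a further argument. It also gives no way to tell which activations are discriminating.

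The second route, and the closest earlier work, is that of Voigtlaender (2023). He considers locally bounded $\sigma$ whose discontinuities lie in a closed null set. He proves that $\Gamma$ is universal on compact subsets of $\mathbb C^n$ exactly when $\sigma$ does not agree almost everywhere (a.e.) with a smooth polyharmonic function. His proof smooths $\sigma$, extracts every monomial $z^j\bar z^k$ by Wirtinger calculus, invokes Weyl's lemma and the Stone-Weierstrass theorem, and then passes from one input to several. For continuous $\sigma$ and one input, the criterion is also contained in the classification of affine invariant subspaces by Sternfeld and Weit (1989). Geuchen and Voigtlaender (2023) give rates when $\sigma$ is smooth and not polyharmonic on an open set.

Our proof of theorem 1 uses no duality, Wirtinger calculus, elliptic regularity, or reduction of dimension. Several of its ingredients are borrowed. Smoothing the activation and differentiating in the weights come from Leshno, Lin, Pinkus, and Schocken (1993) and Mhaskar (1996). Voigtlaender uses the scaling law of the Laplacian to prove necessity. The density of exponentials and the use of Riemann integrable activations are standard (Pinkus, 1999), as is random sampling of neurons (Barron, 1993). The simplification is that the single family $|\ell|^{2m}$, given by equation 1.1, suffices in every dimension.

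**3.2 Classification of Activation Functions.**

**Definition 2.** *Discriminating function. A locally bounded Borel function $\sigma$ is discriminating if the only finite signed Borel measure $\mu$ on $I_n$ with $\int_{I_n}\sigma(W^Tz+\theta)\,d\mu(z)=0$ for all $W\in\mathbb C^n$ and $\theta\in\mathbb C$ is $\mu=0$.*

This is the definition of Kim and Adalı. They also paraphrase it as the nonvanishing of $\sigma$, which is not equivalent, as $\sigma\equiv1$ shows. We apply the hypothesis only to real measures with smooth densities, so our theorems also hold if it is stated for complex measures or only for absolutely continuous ones.

**Definition 3.** *Polyharmonic function. A locally integrable function $\sigma$ on an open set $\Omega\subseteq\mathbb F$ is polyharmonic if there is an $m\ge1$ such that $\int\sigma\,\Delta^m\varphi=0$ for all $\varphi\in C_c^\infty(\Omega)$.*

For smooth $\sigma$, this means that $\Delta^m\sigma=0$ for some $m$. Weyl's lemma says that every polyharmonic function agrees a.e. with a smooth one (Rudin, 1991, chapter 8), so this is also Voigtlaender's condition. We need that lemma only for this comparison and for the examples of section 4.

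**3.3 Approximation Theorems.** The main theorem is the following.

**Theorem 1.** *Let $\sigma:\mathbb C\to\mathbb C$ be continuous and discriminating. Then $\Gamma$ is dense in $C(K)$ for every compact $K\subset\mathbb F^n$. In particular, the sums in equation 2.1 are dense in $C(I_n)$.*

Continuity of $\sigma$ enters the proof only through one Riemann sum. Choosing the nodes of that sum at random gives the measurable case.

**Theorem 2.** *Let $\sigma:\mathbb C\to\mathbb C$ be Borel, locally bounded, and discriminating. Then $\Gamma$, and hence $\Psi$, is dense in $L^1(\nu)$ for every finite positive Borel measure $\nu$ on $I_n$, in particular for Lebesgue measure.*

Since $t$ tends to zero in equation 1.1, only the values of the activation near the support of $\varphi$ matter. The argument is therefore local.

**Theorem 3.** *Let $\sigma$ be locally integrable on a nonempty open set $\Omega\subseteq\mathbb F$, and let $K\subset\mathbb F^n$ be compact. Let $\Gamma_\Omega$ be the span of the functions $\sigma\circ\ell$ with $\ell$ affine and $\ell(K)\subset\Omega$.*

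*(a) If $\sigma$ is locally bounded, continuous a.e., and not polyharmonic, then every $f\in C(K)$ is a uniform limit of members of $\Gamma_\Omega$.*

*(b) If $\sigma$ is Borel and not polyharmonic, then for every finite positive Borel measure $\nu$ on $K$, the $\nu$-integrable members of $\Gamma_\Omega$ are dense in $L^1(\nu)$.*

*(c) If $\sigma$ is polyharmonic and $K=I_n$, then some $f\in C(I_n)$ is not a limit of members of $\Gamma_\Omega$, even in $L^1(I_n)$.*

*In particular, a locally bounded Borel function on $\mathbb C$ is discriminating on the complex cube if and only if it is not polyharmonic.*

With $\Omega=\mathbb C$ and Weyl's lemma, parts (a) and (c) contain Voigtlaender's characterization for a single hidden layer.

The third theorem of Kim and Adalı asserts density near an isolated singularity without naming the target space. The next result shows that holomorphic targets can be reached and continuous ones cannot. Park and Wojtowytsch (2022) treat entire activations and remark on the case $\sigma(z)=1/z$.

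**Theorem 4.** *Let $\sigma$ be holomorphic on $D=\{u:0<|u-a|<r\}$, with a pole or an essential singularity at $a$. Let $K$ be a compact subset of a product $P\subset\mathbb C^n$ of open annuli. Form $\Psi$ from the neurons whose arguments map $K$ into $D$. Then every function holomorphic on $P$ is a uniform limit on $K$ of members of $\Psi$. If $K$ has an interior point, then $\bar z_1$ is not such a limit.*

All four theorems are proved in the appendix.

## 4 Examples

Table 1 records whether $\Gamma$ approximates every continuous function for each activation of section 2.2.

Table 1: Universality of the Nine Activation Functions.

| Activation | Real cube, uniform | Complex cube, uniform | Complex cube, $L^1$ |
|---|---|---|---|
| $\sin$, $\sinh$ | Yes | No | No |
| $\tan$, $\tanh$ | Yes | No | Yes |
| $\arcsin$, $\arccos$, $\operatorname{arcsinh}$ | Yes | Yes | Yes |
| $\arctan$, $\operatorname{arctanh}$ | Yes | Yes | Yes |

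**4.1 The Real Cube.** Each of the nine functions is smooth and not a polynomial on $\Omega=(-1/2,1/2)$, so theorem 3(a) applies.

**4.2 The Complex Cube.** The functions $\sin z$ and $\sinh z$ are harmonic. By theorem 3, they are neither discriminating nor universal. Products do not restore uniform approximation, since they remain holomorphic. This obstruction, noted by Arena et al. (1995) and Voigtlaender (2023), refutes the claim about these functions in the abstract and summary of Kim and Adalı. It does not contradict their theorem 1.

The functions $\tan z$ and $\tanh z$ have simple poles, so they are locally integrable in the plane and do not agree a.e. with a smooth function. Theorem 3(b) gives density in $L^1$. Uniform approximation fails (Voigtlaender, 2023): a bounded network has only removable singularities in $z_1$ when the other inputs are fixed, so such networks cannot approximate $\bar z_1$ uniformly.

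For the five inverse functions, let $\Omega$ be the disc of radius $1/2$ about whichever of $2$ and $2i$ lies on a branch cut. On $\Omega$, the function is bounded, is continuous off a diameter, and jumps across that diameter. It does not agree a.e. with a smooth function, so theorem 3(a) applies. Voigtlaender obtained the third row of the table and left the fourth undecided, because $\arctan z$ and $\operatorname{arctanh}z$ are not locally bounded on $\mathbb C$. The networks constructed here never evaluate them near their branch points.

## 5 Summary

The approximation theorem for continuous discriminating activations follows from an integration by parts, the limit defining the exponential function, and the Weierstrass theorem. No products of neurons are required. With a different treatment of one Riemann sum, the same proof gives the $L^1$ theorem and a local form of the polyharmonic criterion. These results concern existence only and give no bounds on the number of neurons or the size of the weights.

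## Appendix

We use the Weierstrass theorem in this form: every continuous complex-valued function on a compact subset of $\mathbb R^d$ is a uniform limit of polynomials in the $d$ real coordinates, with complex coefficients.

**Proof of Theorem 1.** Let $V$ be the closure of $\Gamma$ in $C(K)$. Fix a bump $\varphi$ supported in the interior of $Q$, and fix $m\ge1$.

Step 1: *The hypothesis.* The real measure $\Delta^m\varphi(z_1)\,dz$ on $I_n$ is nonzero, because $\int(\operatorname{Re}\zeta)^{2m}\Delta^m\varphi(\zeta)\,d\zeta=(2m)!$. Hence some neuron has a nonzero integral against it. Fixing suitable values of $z_2,\dots,z_n$, we obtain a function $g(\zeta)=\sigma(w\zeta+b)$ on $\mathbb F$ with

$$
c:=\int g\,\Delta^m\varphi\neq0 .
$$

For every affine $\ell$, the function $g\circ\ell$ is a neuron.

Step 2: *The identity.* Put

$$
G(v)=\int g(\zeta+v)\varphi(\zeta)\,d\zeta=\int g(\zeta)\varphi(\zeta-v)\,d\zeta . \tag{A.1}
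$$

The second integral shows that $G$ is smooth and that $\Delta^mG(0)=c$. Multiplication by $tu$ is an isometry followed by a scaling by $|tu|$, so $\Delta_\lambda^m[G(t\lambda u)]=|tu|^{2m}(\Delta^mG)(t\lambda u)$. Integration by parts now gives

$$
t^{-2m}\int G(t\lambda u)\,\Delta^m\varphi(\lambda)\,d\lambda
=|u|^{2m}\int(\Delta^mG)(t\lambda u)\,\varphi(\lambda)\,d\lambda
\;\longrightarrow\;c\,|u|^{2m} \tag{A.2}
$$

as $t\downarrow0$, uniformly for bounded $u$. This is equation 1.1.

Step 3: *Powers.* For every affine $\ell$,

$$
G\circ\ell\in V. \tag{A.3}
$$

Indeed, with $v=\ell(z)$, the Riemann sums of the first integral in equation A.1 lie in $\Gamma$, and they converge uniformly on $K$ because $g$ is continuous. Apply this to the affine maps $t\lambda\ell$ and take Riemann sums in $\lambda$. Since $G$ is continuous, the left side of equation A.2 with $u=\ell(z)$ lies in $V$. As $c\ne0$, we conclude that $|\ell|^{2m}\in V$. This holds for every affine $\ell$ and every $m\ge1$.

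Step 4: *Exponentials.* The map $1+\ell/(2m)$ is also affine, and

$$
\Bigl|1+\frac{\ell}{2m}\Bigr|^{2m}\longrightarrow|e^{\ell}|=e^{\operatorname{Re}\ell}\qquad(m\to\infty)
$$

uniformly on $K$. Thus $e^{\operatorname{Re}\ell}\in V$. Every real linear form in the real coordinates $x_1,\dots,x_d$ of $\mathbb F^n$ equals $\operatorname{Re}\ell$ for some $\ell$. Hence $V$ contains every polynomial in $y_1=e^{x_1},\dots,y_d=e^{x_d}$. The map $x\mapsto y$ is a homeomorphism of $K$ onto a compact subset of $\mathbb R^d$, so the Weierstrass theorem gives $V=C(K)$. ∎

**Proof of Theorem 2.** Let $K=I_n$, and let $V$ be the set of $f\in C(K)$ that are $L^1(\nu)$ limits of members of $\Gamma$. Since $\nu$ is finite, $V$ is a closed subspace of $C(K)$. The preceding proof used the continuity of $\sigma$ only to obtain equation A.3, which we now prove differently.

Let $S$ be the support of $\varphi$, and let $|S|$ be its Lebesgue measure. Take $\zeta_1,\zeta_2,\dots$ independent and uniformly distributed on $S$, and form the random network

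$$
F_N(z)=\frac{|S|}{N}\sum_{k=1}^N\varphi(\zeta_k)\,g(\zeta_k+\ell(z)).
$$

For fixed $z$, this is the mean of $N$ independent, identically distributed variables. They have expectation $G(\ell(z))$ and first absolute moment at most

$$
M=\|\varphi\|_\infty\sup_{z\in K}\int_S|g(\zeta+\ell(z))|\,d\zeta<\infty .
$$

By the law of large numbers, sample means of integrable variables converge in mean to their expectation. So $\mathbb E|F_N(z)-G(\ell(z))|$ tends to zero, and it is at most $2M$. Integrating in $z$, we get $\mathbb E\|F_N-G\circ\ell\|_{L^1(\nu)}\to0$ by Tonelli's theorem and dominated convergence. Suitable realizations of the $F_N$ therefore converge to $G\circ\ell$ in $L^1(\nu)$, which proves equation A.3.

It follows as before that $V=C(K)$, and $C(K)$ is dense in $L^1(\nu)$. ∎

**Proof of Theorem 3.** For parts (a) and (b), let $V$ be the set of $f\in C(K)$ that are limits of members of $\Gamma_\Omega$ in the relevant norm. It is a closed subspace of $C(K)$. The bumps supported in $\Omega$ span $C_c^\infty(\Omega)$, so for each $m$ one of them satisfies $\int\sigma\Delta^m\varphi\neq0$. This replaces step 1, with $g=\sigma$.

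Let $S$ be the support of $\varphi$, and choose $\delta>0$ so that $L=S+\{|v|\le\delta\}$ lies in $\Omega$. Then $G$ is defined and smooth for $|v|<\delta$. For fixed $\ell$ and small $t$, we have $|t\lambda\ell|<\delta$ on $K$ for all $\lambda\in S$. Steps 2 to 4 therefore apply once equation A.3 is known for affine maps with $|\ell|<\delta$ on $K$.

For part (b), this is the sampling argument above, with $M\le\|\varphi\|_\infty\int_L|\sigma|$. The networks $F_N$ are almost surely $\nu$-integrable, since their expected norms are finite.

For part (a), partition $S$ into finitely many Borel sets $S_k$ of diameter less than $h$, and pick $\zeta_k\in S_k$. For $\xi\in L$, let $\omega_h(\xi)$ be the oscillation of $\sigma$ on $\{\xi'\in L:|\xi'-\xi|<h\}$. These functions are lower semicontinuous and uniformly bounded, and they tend to zero a.e. as $h\to0$. For all $|v|<\delta$,

$$
\Bigl|G(v)-\sum_k\sigma(\zeta_k+v)\int_{S_k}\varphi\Bigr|\le\|\varphi\|_\infty\int_L\omega_h\longrightarrow0 .
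$$

Taking $v=\ell(z)$ proves equation A.3.

For part (c), take $m$ from definition 3 and let $f(z)=\Delta^m\varphi(z_1)$, where $\varphi$ is a bump supported in the interior of $Q$. By step 1, $f\ne0$. If $\ell(I_n)\subset\Omega$, then $\sigma\circ\ell$ is integrable on $I_n$. Fix $z_2,\dots,z_n$ and write $\ell=az_1+b$. Then

$$
\int_Q\sigma(az_1+b)\,\Delta^m\varphi(z_1)\,dz_1=0 .
$$

For $a=0$, this holds because $\int\Delta^m\varphi=0$. For $a\neq0$, it follows by a change of variable from definition 3, applied to $\xi\mapsto\varphi((\xi-b)/a)$. Hence $\int_{I_n}fF\,dz=0$ for all $F\in\Gamma_\Omega$. Since $f$ is bounded and $\int_{I_n} f^2\,dz>0$, it is not an $L^1$ limit of such $F$.

For the last assertion, take $\Omega=\mathbb F=\mathbb C$. If $\sigma$ is polyharmonic, the nonzero measure $f\,dz$ annihilates every neuron. If $\sigma$ is not polyharmonic and $\mu$ annihilates every neuron, then part (b) with $\nu=|\mu|$ shows that $\mu$ annihilates $L^1(|\mu|)$, so $\mu=0$. ∎

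**Proof of Theorem 4.** The closure $A$ of $\Psi$ in $C(K)$ is an algebra. Let $u=z_j-c_j$, where $c_j$ is the center of the $j$th annulus, and choose $b\in D$ with $\sigma(b)\sigma'(b)\ne0$. The constant neuron $\sigma(b)$ gives $1\in A$. The uniform limit $(\sigma(b+tu)-\sigma(b))/t\to\sigma'(b)u$ gives $u\in A$.

Some Laurent coefficient $\alpha_{-k}$ of $\sigma$ at $a$, with $k\ge1$, is nonzero. For small $\varepsilon>0$, we have on $K$

$$
\frac1{2\pi}\int_0^{2\pi}\sigma(a+\varepsilon e^{is}u)\,e^{iks}\,ds=\alpha_{-k}\,\varepsilon^{-k}u^{-k}.
$$

Riemann sums give $u^{-k}\in A$, and so $u^{-1}=u^{k-1}u^{-k}\in A$. Thus $A$ contains all Laurent polynomials in $z_1-c_1,\dots,z_n-c_n$. A function holomorphic on $P$ has a Laurent expansion that converges uniformly on $K$, so it lies in $A$. Finally, every member of $A$ is holomorphic in the interior of $K$, whereas $\bar z_1$ is holomorphic on no nonempty open set. ∎
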